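# Blocking Regret in Time Varying Matching Markets: Only the Pessimal Matching Makes Change Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform repeatedly matches players to arms, each time choosing a matching that is stable for the submitted rankings. The arms' preferences are fixed, while those of the players are unknown and change $L_T$ times in $T$ rounds. We ask whether the cost of these changes depends on *which* stable matching is chosen. We measure it by blocking regret, the gain a player would have had from a standing side agreement with one arm. For every market with more arms than players, and every rule for choosing from the set of stable matchings, we determine up to logarithmic factors the regret rate that each player can guarantee on its own. Under the player-pessimal rule it is $\Theta(\sqrt T)$, however often preferences change. Under every other rule it is $\widetilde\Theta(\sqrt T+L_T)$ for $L_T\le T$. No gap between mean rewards is assumed.

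## 1. INTRODUCTION

In the competing bandits model of Liu, Mania and Jordan (2020), players learn their preferences from the rewards of the matches that a platform assigns. Muthirayan, Maheshwari, Khargonekar and Sastry (2023) let the mean rewards change $L_T$ times. With synchronized restarts, and a gap $\Delta$ between the means at all times, they obtain regret $\widetilde O(\sqrt{L_TT}(1+\Delta^{-2}))$.

Their platform implements the player-*optimal* stable matching, whereas their benchmark is the player-*pessimal* one. The platform's choice plays no part in their analysis, which only counts unstable rounds. Does that choice affect how much change a market can absorb?

Counting unstable rounds cannot settle this. When preferences change unpredictably in every round, even a lone player often holds the wrong arm. A market can nevertheless be stable in hindsight. Suppose a player and an arm agree to leave together whenever the arm prefers that player to its assigned partner. The arm can only gain from this agreement. We call the player's total gain its *blocking regret*. With a single player, this is the usual adversarial bandit regret.

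**Contribution:** We show that exactly one rule makes blocking regret insensitive to change.

- Under the pessimal rule, a player can guarantee $4\sqrt{KT}$ with $K$ arms, for arbitrary variation and arbitrary behavior of the other players.
- Under any other rule, some player cannot avoid $\Omega(\sqrt T+L_T)$, provided there are more arms than players. This covers the optimal, median and uniformly random stable matchings whenever they differ from the pessimal rule.
- Under every stable rule, a deterministic algorithm guarantees $\widetilde O(\sqrt T+L_T)$. It needs no gap and no restarts, and its constant is polynomial in $K$ and independent of the number of players.

The player-optimal rule is classically the only stable rule that is strategy-proof for the players (Dubins and Freedman, 1981; Roth, 1982; Alcalde and Barberà, 1994). Our result characterizes the opposite end of the lattice by a learning property of the same players.

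## 2. RELATED WORKS

**Bandits with Changing Availability.** Our regret notions are market versions of external sleeping regret (Blum and Mansour, 2007) and internal sleeping regret (Gaillard, Saha and Dan, 2023). Nguyen and Mehta (2024) obtain $O(\sqrt{KT})$ for the former with bandit feedback. In these models the available arms are revealed before the learner acts. Here they are revealed afterwards, and they depend on the learner's own ranking through chains of rejections.

**Learning in Changing Matching Markets.** Besides Muthirayan et al. (2023), Ghosh et al. (2022) treat smooth drift under serial dictatorship, and Parikh et al. (2024) treat piecewise stationary contextual markets by change detection. Lin et al. (2026) allow adversarial contexts, but these are observed and the unknown parameters are fixed. Uba and Yamaguchi (2026) vary the availability of players and arms. Closest to our question, Hosseini, Roy and Zhang (2024) find advantages of arm-proposing deferred acceptance for learning a stable matching in a stationary market. We know of no earlier classification of stable rules by regret.

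## 3. PROBLEM FORMULATION

There are players $p_1,\dots,p_N$ and a set $\mathcal K$ of $K\ge\max\{N,2\}$ arms. Each arm has a fixed, known, strict ranking of the players and prefers any player to none.

### 3.1 Preliminaries on Stable Rules

A matching $m$ assigns distinct arms $m(i)$ to the players.

**Definition 1 (Acceptance set).** The set $A_i(m)$ consists of $m(i)$, the unmatched arms, and the arms that prefer $p_i$ to their partners. A ranking of $p_i$ *approves* $m$ if it puts $m(i)$ first within $A_i(m)$.

A matching is thus stable for a profile $\sigma$ of rankings exactly when every $\sigma_i$ approves it. We use two classical facts.

- Arm-proposing deferred acceptance (DA) returns the *pessimal* matching. Among the stable matchings it is best for every arm and worst for every player (Gale and Shapley, 1962; Knuth, 1976).
- All stable matchings of a profile use the same set of arms (McVitie and Wilson, 1970).

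**Definition 2 (Stable rule).** A stable rule $\phi$ maps each profile to a lottery over its stable matchings. Two rankings of a player are *equivalent* if they approve the same matchings. The rule is *regular* if replacing a ranking by an equivalent one never changes the lottery.

Every rule that depends only on the set of stable matchings is regular. This includes the pessimal, optimal, median and uniformly random rules, and their mixtures.

### 3.2 Learning under Time Variation

The mean rewards $\mu_{i,t}(b)\in[0,1]$ are fixed in advance and unknown. In round $t$ the players simultaneously submit rankings, and the platform draws $m_t$ according to $\phi$. Player $p_i$ observes its arm $h_t=m_t(i)$, the set $A_t=A_i(m_t)$, and a reward $X_t\in[0,1]$ with conditional mean $\mu_{i,t}(h_t)$. Since the arms' rankings are known, $A_t$ can be read off the matching.

An *environment* for $p_i$ specifies the rewards and the other players' strategies. These strategies may depend on the entire past, but not on $p_i$'s current randomization. Our upper bounds therefore hold simultaneously for all players who use our algorithms.

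**Definition 3 (Blocking regret).** For arms $a\ne b$, the pair and triplet blocking regrets are

$$B^i_T(b)=\mathbb E\sum_{t=1}^T\mathbb I[b\in A_t]\,\big(\mu_{i,t}(b)-\mu_{i,t}(h_t)\big),$$

$$B^i_T(a,b)=\mathbb E\sum_{t=1}^T\mathbb I[h_t=a,\ b\in A_t]\,\big(\mu_{i,t}(b)-\mu_{i,t}(a)\big).$$

Note that $B^i_T(b)=\sum_{a\neq b}B^i_T(a,b)$. We use the change count of Muthirayan et al. (2023), together with the variation of a single entry:

$$L_T=\sum_{t\ge2}\sum_{i,b}\mathbb I[\mu_{i,t}(b)\ne\mu_{i,t-1}(b)],\qquad V^i_T(b)=\sum_{t\ge2}|\mu_{i,t}(b)-\mu_{i,t-1}(b)|\le L_T.$$

The regret that every player can guarantee under $\phi$ is

$$\mathcal B_\phi(T,L)=\max_i\ \inf_{\text{algorithms of }p_i}\ \sup_{\text{environments with }L_T\le L}\ \max_b B^i_T(b).$$

## 4. ALGORITHMS AND RESULTS

The difficulty is that $\mu_{i,t}(b)$ is needed precisely in the rounds where $b$ is turned down, and so is not observed. The player must balance those rounds against rounds in which it samples $b$. Our first algorithm balances them in expectation within each round. The second balances them over time.

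### 4.1 Algorithmic Description

For positive weights $w$ on the arms, write $w(S)=\sum_{b\in S}w(b)$. The *imbalance* of an outcome $(h,A)$ at arm $b$ is

$$Z(b)=w(b)\,\mathbb I[b\in A]-w(A)\,\mathbb I[h=b]. \tag{1}$$

The imbalances always sum to zero.

> **Algorithm 1: Random Ranking (for the pessimal rule)**
>
> Set $\hat R=0\in\mathbb R^{\mathcal K}$. In each round $t$:
>
> 1. Put $w_t(b)=T/(\nu_t-\hat R(b))^2$, where $\nu_t>\max_b\hat R(b)$ makes the weights sum to one.
> 2. Draw independent exponential clocks with rates $w_t(b)$. Rank the arms in the order in which their clocks ring.
> 3. Observe $h_t,A_t,X_t$ and form $Z_t$ by (1).
> 4. Add $\hat r_t(b)=(1-X_t)Z_t(b)/w_t(b)$ to $\hat R(b)$ for every $b$.

The update is the Tsallis-entropy update of Nguyen and Mehta (2024), and Step 2 draws a Plackett–Luce ranking. What must be shown is that the estimates stay unbiased although $A_t$ depends on the draw.

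The second algorithm keeps an account for each ordered pair $k=(a,b)$ of distinct arms. Account $(a,b)$ belongs to arm $b$, and is paid whenever $b$ is turned down for $a$.

> **Algorithm 2: Ledger Ranking (for any stable rule)**
>
> **Input:** $V\ge0$. Put $\Lambda=\ln(eT)$ and $\eta=\min\{\sqrt{\Lambda/T},\ 1/(2K^2(1+V))\}$.
>
> Set $Q_1(k)=K$ and $y_1(k)=\rho_1(k)=1$ for every account. In each round $t$:
>
> 1. Rank the arms by decreasing $Q_t(b)=\sum_{a\ne b}Q_t(a,b)$. Observe $h=h_t$, $A_t$ and $X_t$.
> 2. For $b\in A_t\setminus\{h\}$ put $Z_t(h,b)=1/y_t(h,b)$. Let $W_t$ be the sum of these payments.
> 3. For $a\ne h$ put $Z_t(a,h)=-W_tQ_t(a,h)/Q_t(h)$. All other entries of $Z_t$ are zero. Set $Q_{t+1}=Q_t+Z_t$.
> 4. For every account, put $\tilde y_t=y_t\,(1-\eta(1-X_t)Z_t)$ and
> $$y_{t+1}=\max\Big\{1,\ \min\Big\{\tilde y_t,\ \frac{\tilde y_t+\rho_t}{2}\Big\}\Big\},\qquad \rho_{t+1}=\max\{\rho_t,y_{t+1}\}.$$

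Step 1 adapts the greedy carpool rule of Fagin and Williams (1983). Its merit here is that it can be submitted as a ranking before $A_t$ is known. Step 4 is a log-barrier update that is damped above the running maximum $\rho_t$. The damping creates a negative regret term that cancels bias, an idea from Agarwal et al. (2017) and Lee et al. (2020).

### 4.2 Regret Result

**Theorem 1.** *Fix a market.*

*(a) Under the pessimal rule, Algorithm 1 gives $B^i_T(b)\le4\sqrt{KT}$ for every arm $b$ in every environment.*

*(b) Under any stable rule, Algorithm 2 gives*

$$B^i_T(a,b)\le5K^2\sqrt{T\Lambda}+4K^4(1+V)\Lambda$$

*for all $a\ne b$ with $V^i_T(b)\le V$.*

*(c) Let $K>N$ and let $\phi$ be a regular stable rule. For $0\le L\le T$,*

$$\mathcal B_\phi(T,L)=\begin{cases}\Theta(\sqrt T)&\text{if $\phi$ is the pessimal rule,}\\ \widetilde\Theta(\sqrt T+L)&\text{otherwise.}\end{cases}$$

*The constants depend only on the market and the rule. The lower bounds have no logarithmic loss, and hold even when the other players report their true current preferences.*

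If two arms disagree about two players, the optimal and pessimal rules differ. So in every market with $K>N$ other than a serial dictatorship, player-proposing DA pays for changes and arm-proposing DA does not. In (b), only the variation of the one entry $\mu_{i,t}(b)$ is restricted.

The hypothesis $K>N$ cannot be dropped from (c). With two players and two arms that disagree, each player gets zero regret under any stable rule by listing first the arm that favors it.

**Proof Sketch:** Call a distribution over $p_i$'s rankings *$w$-balanced* if $\mathbb E Z(b)=0$ for every arm $b$ and every fixed profile of the other players. The central step is a statement about a single round.

**Lemma 1.** *Under the pessimal rule, the Plackett–Luce distribution with weights $w$ is $w$-balanced. Conversely, let $K>N$ and let $\phi$ be a regular stable rule. If every player has a $w$-balanced distribution for every positive $w$, then $\phi$ is the pessimal rule.*

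Balance makes the estimates of Algorithm 1 unbiased, which gives (a). When balance fails, the minimax theorem supplies a random round that is costly against every ranking. Repeating it until the change budget is spent gives the $\Omega(L)$ bound in (c).

For (b), stability keeps all the accounts bounded. Summation by parts then bounds the bias in terms of the variation of $\mu_{i,t}(b)$, and the damping absorbs the main term. Full proofs are in Appendix A.

**Remark 1 (Relation to Muthirayan et al., 2023).** Both blocking regrets are at most the expected number of unstable rounds. Their analysis therefore gives blocking regret $\widetilde O(\sqrt{L_TT}(1+\Delta^{-2}))$ when all players restart together. At $L_T=\sqrt T$, Theorem 1(b) lowers this from $T^{3/4}$ to $T^{1/2}$ on the same platform, and removes the gap.

We claim no improvement for their round-by-round benchmark, for which $\sqrt{L_TT}$ is already the worst-case rate with one player. Blocking regret measures stability, so Theorem 1 also does not say that players earn more under the pessimal rule.

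## 5. EXTENSION TO BLOCKING TRIPLETS

Pair regret lets gains while holding one arm offset losses while holding another. Triplet regret forbids this. In a stationary market with gap $\Delta$, the expected number of unstable rounds is at most $\Delta^{-1}\sum B^i_T(a,b)$, summed over the triplets with $\mu_i(b)>\mu_i(a)$. So if all players run Algorithm 2 in such a market, the fraction of unstable rounds tends to zero.

For this finer notion, the exception disappears. Define $\mathcal B^{\rm tri}_\phi(T,L)$ like $\mathcal B_\phi(T,L)$, with the last maximum taken over $B^i_T(a,b)$.

**Theorem 2.** *If $K>N\ge2$, then every regular stable rule, including the pessimal one, has $\mathcal B^{\rm tri}_\phi(T,L)=\widetilde\Theta(\sqrt T+L)$ for $0\le L\le T$.*

Thus Algorithm 2 has the optimal dependence on $T$ and $L$ for triplets under all these rules, up to a logarithm. The proof is in Appendix A.5.

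## 6. CONCLUSIONS AND FUTURE WORK

For stability in hindsight, the cost of changing preferences is additive, and it becomes visible at about $\sqrt T$ changes. Among regular stable rules and our two regret notions, it vanishes in one case only: blocking pairs under the pessimal rule.

Our lower bounds concern what a player can guarantee without cooperation from the others. We have not optimized the logarithm or the powers of $K$ in Theorem 1(b), and Algorithm 2 needs an upper bound on the variation. Removing that input, and classifying the rules when $K=N$, remain open.

## Appendix A. PROOF OF MAIN RESULTS

We write $\mu_t$ for $\mu_{i,t}$ and use the following observation.

**(F)** *Let $m$ be stable. If the favorite arms of the players other than $p_i$ within $\mathcal K\setminus\{m(i)\}$ are distinct, then those players occupy exactly this set of arms in $m$.*

Indeed, delete $p_i$ and $m(i)$. The rest of $m$ is stable in the remaining market, and so is the assignment of favorites. The two therefore use the same arms.

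### A.1 Proof of Lemma 1

**The pessimal rule is balanced.** Fix the other rankings and run arm-proposing DA in a deterministic order. An arm proposes to $p_i$ during the run exactly when it lies in the final set $A$. We reveal $p_i$'s comparisons only as they are needed, as in Knuth, Motwani and Pittel (1990) and, with weights, Gimbert, Mathieu and Mauras (2021).

Let $O$ be the set of arms that have proposed to $p_i$ so far, and let $g$ be the one it holds. Consider

$$Y(b)=w(b)\,\mathbb I[b\in O]-w(O)\,\mathbb I[g=b].$$

This starts at $0$ and ends at $Z(b)$.

The event that the run has a given history, up to a new proposal from $d$, depends only on the relative order of the clocks in $O$. By memorylessness, their minimum is exponential with rate $w(O)$ and independent of that order. So, given the history, $d$ is accepted with probability $w(d)/(w(O)+w(d))$.

The new $Y(d)$ then has conditional mean $w(d)-w(d)=0$, and the new $Y(g)$ has conditional mean $w(g)-w(O)$. These are their old values, and no other coordinate changes. Hence $Y$ is a martingale with at most $K$ steps, and $\mathbb EZ=0$.

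**No other rule is balanced.** Assume the hypotheses of the converse.

*Step 1: balance fixes the approval probabilities.* We claim that if $p_i$'s ranking $\tau$ has a $w$-balanced distribution, then for every matching $m$,

$$\Pr(\tau\text{ approves }m)=\frac{w(m(i))}{w(A_i(m))}. \tag{2}$$

Let $c=m(i)$, and let $f$ be an arm unmatched in $m$. Let every other player $p_j$ rank $m(j)$ first and $f$ second. Whichever arm $h$ player $p_i$ receives, the others' favorites outside $\{h\}$ are distinct and differ from $c$. By (F), $c$ is unmatched when $h\ne c$. Thus $c\in A$ always.

If $h=c$, then $f$ is unmatched by (F). Stability forces each $p_j$ to hold $m(j)$, so the outcome is $m$ and $\tau$ approves it. Conversely, if $\tau$ approves $m$, then $m$ is stable. Then $c$ is matched in every stable matching, so $h=c$. The equation $\mathbb EZ(c)=0$ is now (2).

Also, summing $\mathbb EZ(b)=0$ over $b\in S$ gives, against any profile of the others,

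$$\mathbb E\big[\mathbb I[h\notin S]\,w(A\cap S)\big]=\mathbb E\big[\mathbb I[h\in S]\,w(A\setminus S)\big]. \tag{3}$$

*Step 2: an extremal counterexample.* Call $(\sigma,m^0)$ *bad* if $m^0$ is stable for $\sigma$ and, with positive probability, some arm is strictly worse off under $\phi(\sigma)$ than in $m^0$. If $\phi$ is not the pessimal rule, a bad pair exists: take a profile where the rules differ, and let $m^0$ be its pessimal matching.

Let $G_j$ be the set of matchings $m$ with $m(j)=m^0(j)$ that $\sigma_j$ approves. Choose a bad pair maximizing $\sum_j|G_j|$. Let $c=m^0(i)$ be an arm that is worse off with probability $\delta>0$. Let $U$ and $D$ be the sets of arms above and below $c$ in $\sigma_i$. Whenever $c$ is worse off, we have $c\in A$ and $h\neq c$, so $h\in U$ by stability.

Let $M$ be the number of matchings, let $\kappa=1/(2KM)$, and let $0<\varepsilon\le1$. Put $w(c)=1$. Give weight $\kappa^{-s}$ to the arm $s$ places above $c$ in $\sigma_i$, and weight $\varepsilon\kappa^s$ to the arm $s$ places below. Then $w(D)\le\varepsilon$, and $w(U)$ does not depend on $\varepsilon$. Draw $\tau$ from a $w$-balanced distribution and play it against $\sigma_{-i}$.

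*Step 3: a larger counterexample.* By (2), $\tau$ and $\sigma_i$ disagree about approving any given matching with probability at most $K\kappa$. So they are equivalent with probability at least $1/2$. By regularity, $\Pr(h\in U,\ c\in A)\ge\delta/2$.

Applying (3) to $S=U$ and to $S=U\cup\{c\}$ gives, respectively,

$$\mathbb E\big[\mathbb I[h\notin U]\,w(A\cap U)\big]\ge\delta/2,\qquad \mathbb E\big[\mathbb I[h\in D]\,w(A\cap U)\big]\le\varepsilon.$$

Subtracting,

$$\Pr(h=c,\ A\cap U\ne\emptyset)\ge\frac{\delta/2-\varepsilon}{w(U)}. \tag{4}$$

Every $m\in G_i$ has $A_i(m)\subseteq D\cup\{c\}$. By (2), the probability that $\tau$ fails to approve some member of $G_i$ is at most $M\varepsilon$. For small $\varepsilon$ this is less than the right side of (4).

Hence there are a ranking $\tau$ that approves all of $G_i$, a matching $m'$ in the support of $\phi(\tau,\sigma_{-i})$ with $m'(i)=c$, and an arm $b\in A_i(m')\cap U$.

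Since $m^0\in G_i$, the matching $m^0$ is stable for $(\tau,\sigma_{-i})$. Since $b\in U$, we have $b\notin A_i(m^0)$. So $b$ prefers its partner in $m^0$ to $p_i$, and prefers $p_i$ to its situation in $m'$. Thus $((\tau,\sigma_{-i}),m^0)$ is bad.

Finally, $\tau$ approves $m'$ and $\sigma_i$ does not. So $G_i$ has grown strictly while the other $G_j$ are unchanged, contradicting maximality. ∎

### A.2 Proof of Theorem 1(a)

By (1), the regret against $b$ in round $t$ equals

$$\frac{Z_t(b)}{w_t(b)}\big(\mu_t(b)-\mu_t(h_t)\big)=\frac{Z_t(b)}{w_t(b)}\big(1-\mu_t(h_t)\big)-\frac{Z_t(b)}{w_t(b)}\big(1-\mu_t(b)\big).$$

Condition on the past and on the other players' current rankings. The last term has mean zero by Lemma 1. Therefore $B^i_T(b)=\mathbb E\sum_t\hat r_t(b)$.

The rest is the standard potential argument. Let

$$\Phi(R)=\min_{\nu>\max_bR(b)}\Big\{\nu+\sum_b\frac{T}{\nu-R(b)}\Big\}.$$

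Then $\Phi(R)\ge\max_bR(b)$ and $\Phi(0)=2\sqrt{KT}$. The minimizer at the start of round $t$ is $\nu_t$.

Put $g(b)=1-\hat r_t(b)\ge0$, so that $\sum_bw_t(b)g(b)=1$. Evaluate the new potential at $\nu_t+1$, and use $\frac1{x+g}\le\frac1x-\frac g{x^2}+\frac{g^2}{x^3}$. The potential increases by at most

$$1-\sum_bw_t(b)g(b)+\frac1{\sqrt T}\sum_bw_t(b)^{3/2}g(b)^2=\frac1{\sqrt T}\sum_bw_t(b)^{3/2}g(b)^2.$$

We have $g(b)\le1$ for $b\ne h_t$, and $g(h_t)\le w_t(A_t)/w_t(h_t)$. Lemma 1 and $w_t(A_t)\le1$ therefore bound the conditional mean of $g(b)^2$ by $1+1/w_t(b)$.

The expected increase is thus at most $(1+\sqrt K)/\sqrt T\le2\sqrt{K/T}$. Summing over the rounds gives $4\sqrt{KT}$. ∎

### A.3 Proof of Theorem 1(b)

*Step 1: the accounts stay bounded.* This is a carpool invariant; compare Coppersmith et al. (2011). Put $d_t(b)=Q_t(b)-K(K-1)$, so that $\sum_bd_t(b)=0$. Each round moves a total $W_t\le K-1$ from $h_t$ to other arms of $A_t$. By stability, these arms satisfy $d_t(b)\le d_t(h_t)$.

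We claim that $d_t(S)\le F(|S|)$ for every set $S$ of arms, where $F(s)=(K-1)s(K-s)$. This holds initially. If $d_t(S)$ increases in round $t$, then $h_t\notin S$ and some $b\in S$ lies in $A_t$. By induction,

$$2d_t(S)\le d_t(S\cup\{h_t\})+d_t(S\setminus\{b\})\le2F(|S|)-2(K-1).$$

An increase of at most $K-1$ therefore preserves the claim.

Applied to singletons and their complements, the claim gives $|d_t(b)|\le(K-1)^2$. So the totals $Q_t(b)$ stay positive. Withdrawals are proportional, so the individual accounts stay positive too. Hence

$$0<Q_t(k)\le2K^2-2. \tag{5}$$

By construction we also have $\sum_kZ_t(k)=0$, $\ Z_t(k)\le1/y_t(k)\le1$, and $\sum_kZ_t(k)^2\le K^2$.

*Step 2: $y_t(k)\le eT$.* Suppress $k$, and write $x^+$ and $x^-$ for positive and negative parts. The update gives $y_{t+1}\le y_t\exp(\eta Z_t^-)$.

If $y_t>T$, let $s<t$ be the last time with $y_s\le T$. Then $\sum_{j=s}^{t-1}Z_j^+\le2$, and (5) gives $\sum_{j=s}^{t-1}Z_j^-\le2K^2$. Thus $y_t\le T\exp(2\eta K^2)\le eT$.

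*Step 3: the estimated regret.* For each account put

$$\hat r_t=(1-X_t)y_tZ_t,\qquad u_t=(1-\tilde y_t)^+,\qquad u=\sum_tu_t,\qquad \rho=\rho_{T+1}.$$

Checking the cases $\tilde y_t<1$, $\ 1\le\tilde y_t\le\rho_t$ and $\tilde y_t>\rho_t$ gives

$$y_{t+1}=y_t-\eta\hat r_t+u_t-(\rho_{t+1}-\rho_t),\qquad \ln\frac{y_{t+1}}{\tilde y_t}\ge u_t-\ln\frac{\rho_{t+1}}{\rho_t}. \tag{6}$$

In the third case the inequality reads $(2\rho_{t+1}-\rho_t)\rho_t\le\rho_{t+1}^2$.

Since $\ln(1-x)\ge-x-x^2$ for $x\le1/2$, we have $\sum_k\ln(\tilde y_t(k)/y_t(k))\ge-\eta^2K^2$. Sum the inequality in (6) over rounds and accounts, and use Step 2:

$$\sum_ku(k)\le\sum_k\big(\ln y_{T+1}(k)+\ln\rho(k)\big)+\eta^2K^2T\le2K(K-1)\Lambda+\eta^2K^2T.$$

Summing the identity in (6) gives $\eta\sum_t\hat r_t\le u+1-\rho$. Every $u(k)$ is nonnegative, so for each account

$$\sum_t\hat r_t\le\frac{2K^2\Lambda}{\eta}+\eta K^2T-\frac\rho\eta. \tag{7}$$

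*Step 4: the bias.* Fix the account $(a,b)$ and put $f_t=(1-\mu_t(b))y_t$. Its regret in round $t$ equals $y_tZ_t(\mu_t(b)-\mu_t(h_t))$, because withdrawals occur only when $h_t=b$. Therefore

$$B^i_T(a,b)=\mathbb E\Big[\sum_t\hat r_t-\sum_tf_tZ_t\Big].$$

Since $Z_t=Q_{t+1}-Q_t$, summation by parts and (5) give

$$-\sum_tf_tZ_t\le2K^2\Big(f_1+\sum_{t=2}^T(f_t-f_{t-1})^+\Big).$$

Here $f_1\le1$ and $(f_t-f_{t-1})^+\le(y_t-y_{t-1})^++\rho\,|\mu_t(b)-\mu_{t-1}(b)|$. The sequence $y_t$ falls by at most $\eta$ per round, so its increases total at most $\rho-1+\eta T$. Consequently

$$-\sum_tf_tZ_t\le2K^2(1+V)\rho+2\eta K^2T\le\frac\rho\eta+2\eta K^2T.$$

Adding (7) cancels $\rho/\eta$ on every sample path. This leaves $B^i_T(a,b)\le2K^2\Lambda/\eta+3\eta K^2T$, and substituting $\eta$ finishes the proof. ∎

### A.4 Proof of Theorem 1(c)

The upper bounds are (a), and (b) with $V=L$ summed over $a$. In the lower bounds, we give the other players means that agree with the rankings they submit.

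*The term $\sqrt T$, for every rule.* Let the other players' rankings end with $a$ and then $b$. Some arm is always unmatched, so stability implies that no other player ever holds $b$. For the same reason, $a$ is unmatched whenever $h_t=b$.

Use constant Bernoulli means $\mu(b)=1/2$ and $\mu(a)=1/2\pm\epsilon$, with zero elsewhere and $\epsilon=1/(8\sqrt T)$. Let $n_b$ count the rounds with $h_t=b$. The plus instance has $B^i_T(a)\ge\epsilon\,\mathbb E_+n_b$, and the minus instance has $B^i_T(b)\ge\epsilon(T-\mathbb E_-n_b)$.

The Kullback–Leibler divergence between the two laws of the observations is at most $16\epsilon^2T=1/4$. By Pinsker's inequality, the two expectations of $n_b$ differ by at most $T/2$. So one of the two regrets is at least $\epsilon T/4=\sqrt T/32$.

*The term $L$, for a rule that is not pessimal.* By Lemma 1, some player $p_i$ has no $w$-balanced distribution for some positive $w$, which we normalize to sum to one. We use the necessity argument of Blackwell (1956).

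Consider the finite zero-sum game in which $p_i$ picks a ranking, the opponent picks a profile $\sigma_{-i}$ and an arm $d$, and $p_i$ pays $\mathbb EZ(d)$. Its value $v$ is positive. Otherwise some distribution would have $\mathbb EZ(d)\le0$ for all $d$ and $\sigma_{-i}$, and it would be balanced because $\sum_dZ(d)=0$.

For $n=\lfloor L/(NK)\rfloor$ rounds, draw $(\sigma_{-i},d)$ independently from the opponent's optimal strategy, and let $\mu_t$ be the indicator of $d$. In each such round,

$$\sum_bw(b)\,\mathbb I[b\in A_t]\big(\mu_t(b)-\mu_t(h_t)\big)=Z(d).$$

Whatever the algorithm, this has expectation at least $v$. So some realization of the $n$ draws and some arm $b$ have regret at least $vn$.

After round $n$, keep all means constant with $b$ best for $p_i$. The regret against $b$ cannot decrease, and $L_T\le nNK\le L$. Finally, $\max\{vn,\sqrt T/32\}=\Omega(\sqrt T+L)$. ∎

### A.5 Proof of Theorem 2

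The upper bound is Theorem 1(b). Since $\mathcal B^{\rm tri}_\phi\ge\mathcal B_\phi/K$, only the $\Omega(L)$ bound for the pessimal rule remains.

By the repetition argument of A.4, it suffices to give a random round and a fixed collection of triplets whose total expected regret is at least a positive constant against every ranking.

*Case 1: all arms rank the players alike.* Let $p_i$ be the last player. Fix three arms $a_0,a_1,a_2$, with indices modulo $3$. For each $s$, use the triplets $(d,a_{s+1})$ with $d=a_s$ or $d\notin\{a_0,a_1,a_2\}$.

Draw $s$ uniformly. Give the other players distinct first choices that include $a_{s+2}$ and exclude $a_s$ and $a_{s+1}$. Let $\mu$ be the indicator of $a_{s+1}$. The total regret is $0$ if $h=a_{s+1}$, and $1$ otherwise.

Every ranking puts $a_s$ above $a_{s+1}$ for some $s$. So the expected total is at least $1/3$.

*Case 2: arm $a$ prefers $p_i$ to $p_j$, and arm $c$ prefers $p_j$ to $p_i$.* Choose a third arm $b$, which all players other than $p_i$ rank last. Then $b\in A$ always. Give the remaining $N-2$ players distinct first choices outside $\{a,b,c\}$.

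Use the triplets $(b,a)$, $(b,c)$, and $(d,b)$ for all $d\notin\{b,c\}$. Draw one of the two rounds below. All other means are zero, and the two profiles differ only as shown.

| Round | Probability | $p_j$'s ranking begins | $\mu(a),\mu(b),\mu(c)$ |
|---|---|---|---|
| I | $1/3$ | $c,\ a$ | $1,\ \tfrac12,\ \tfrac12$ |
| II | $2/3$ | $a,\ c$ | $0,\ \tfrac12,\ 1$ |

In round I, stability excludes $h=c$. If $h=b$, then $a$ is unmatched by (F). So the total regret is $-1/2$ if $h=a$, and $1/2$ otherwise.

In round II, if $h=b$, then $c$ is unmatched by (F). So the total is always nonnegative, and it is $1/2$ if $h=a$.

We claim that a ranking which yields $h=a$ in round I also yields $h=a$ in round II. The round I matching remains stable in round II, because $a$ prefers $p_i$ to $p_j$. So in the pessimal matching of round II, arm $a$ holds either $p_i$ or a player it prefers to $p_i$. In the latter case $a$ would still not accept $p_j$, so this matching would also be stable in round I. That contradicts the optimality of the round I matching for $a$, and proves the claim.

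The expected total is therefore $-\frac16+\frac13=\frac16$ if $h=a$ in round I, and at least $\frac16$ otherwise. ∎
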